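\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\Hnull}{\mathcal{H}_0}
\newcommand{\Halt}{\mathcal{H}_1}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Finite-Constellation Signalling for Covert Communications under the Exact Detection Error Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal signalling for covert communications over real additive white Gaussian noise channels when the constraint is placed on the warden's minimum detection error probability itself, $\xi^{\ast}\geq 1-\epsilon$, and not on a Kullback-Leibler bound. The warden has $N$ samples. Our results hold for every sufficiently large $N$ and every $\epsilon$ outside a discrete set. Under any fixed peak constraint, we prove that the i.i.d.\ input that maximizes the mutual information is unique and is a finite constellation, although the peak constraint is inactive. The number of points depends only on $\epsilon$ and is \emph{exactly four} for every $\epsilon\leq 0.145$. Under an average power constraint alone, the same constellation is optimal to within $e^{-c\sqrt N}$. We also prove that this mutual information is the covert capacity over all peak-limited codes when the warden may read any $N$ outputs of an arbitrarily long transmission. The same results hold under Neyman-Pearson constraints that satisfy a non-degeneracy condition, with binary antipodal signalling exactly optimal in an explicit region. Finally, we show that under $\xi^{\ast}\geq 1-\epsilon$ Gaussian signalling is strictly suboptimal but loses only a fraction of order $1/N$ of the rate, and we find the constant.
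\end{abstract}

\section{Introduction}

Encryption protects what a wireless device says, but the fact that it transmits may already reveal where it is and what it is doing. In covert communications, a transmitter (Alice) sends information to a receiver (Bob) while keeping a warden (Willie) unsure whether she is transmitting at all. Over additive white Gaussian noise (AWGN) channels, if Willie has $N$ observations, Alice's power must be of order $N^{-1/2}$. This leads to the square root law \cite{bash,bloch,wang}.

The usual requirement is $\xi^{\ast}\geq1-\epsilon$, where $\xi^{\ast}$ is the smallest sum of the false positive and miss detection rates that Willie can achieve. It equals one minus the total variation between the distributions $p_0$ and $p_1$ of his observations without and with transmission. Since this is hard to compute, most designs constrain one of the Kullback-Leibler (KL) divergences $\KL(p_1\|p_0)$ and $\KL(p_0\|p_1)$ instead. Yan, Cong, Hanly, and Zhou \cite{yan} showed that the choice matters: among independent and identically distributed (i.i.d.) inputs, Gaussian signalling maximizes the mutual information under the first divergence but not under the second. For the exact constraint, they gave a single-sample numerical example in which a skew-normal input beats the Gaussian one, and they asked how far the KL optima are from the true optimum. The optimal signalling under the exact constraint is posed as an open problem in \cite[Sec.~III-A]{survey}.

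Related work has followed two lines. The first studies throughput under a total variation constraint, for discrete channels to second order \cite{tahmasbi,zhang}, for Gaussian channels to first order \cite{wangbloch}, and for Gaussian codebooks at finite blocklength \cite{yu}. These results do not single out an input distribution for the AWGN channel, where many inputs share the same first-order performance. The second line optimizes the input under a KL constraint. The probabilities of a given constellation are optimized numerically in \cite{ma}, and the optimal peak-limited input is shown in \cite{peak} to lie on finitely many spheres. To the best of our knowledge, the optimal input under the exact constraint has not been identified. The difficulty is that the total variation between $N$-fold products has no single-letter form and need not be convex in the input distribution.

This work solves the problem for large $N$. We treat both $\xi^{\ast}\geq1-\epsilon$ and the Neyman-Pearson constraint. Each result below assumes that $N$ is sufficiently large and that an explicit determinant is non-zero. For $\xi^{\ast}\geq1-\epsilon$, the latter holds for all $\epsilon\leq0.145$ and fails only on a discrete set of $\epsilon$.
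\begin{itemize}
\item We prove that, for any fixed peak amplitude, and even for one that grows as a small multiple of $N^{1/4}$, the optimal i.i.d.\ input is unique and has exactly $K$ points. The number $K$ is computable and does not depend on $N$, the peak amplitude, or the noise powers. For $\xi^{\ast}\geq1-\epsilon$ with $\epsilon\leq0.145$, we have $K=4$ and the limiting constellation has a closed form.

\item We prove that, under an average power constraint alone, no input improves on this constellation by more than $e^{-c\sqrt N}$.

\item We prove that these results extend from i.i.d.\ inputs to all codes when Willie may read any $N$ outputs of an arbitrarily long codeword. Under the peak constraint, the empirical symbol distribution of every capacity-achieving sequence of codes converges to our constellation.

\item We find the leading term of the loss, under $\xi^{\ast}\geq1-\epsilon$, of every fixed symmetric sub-Gaussian input shape. The relative loss of Gaussian signalling is positive and of order $1/N$.
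\end{itemize}

Discrete optimal inputs are classical under peak constraints \cite{smith}. The cause here is different, since our constellation has amplitude $O(N^{-1/4})$ and stays away from the peak. The covertness constraint prescribes ideal values for all the moments of the input, and no distribution has these moments. In the limit, the optimal input matches as many of them as it can, which makes it a Gauss quadrature. Gauss quadratures of the normal distribution were used as constellations in \cite{wu}. To prove global optimality we exhibit a saddle point, as in minimax robust detection \cite{fauss}; asymptotically least favourable priors with two or three points appear in \cite{ingster}. Our model of a warden who selects his samples is inspired by the wiretap channel of type II \cite{ozarow}.

Section~\ref{sec:model} gives the system model. Sections~\ref{sec:peak} and \ref{sec:average} treat the peak and average power constraints. Section~\ref{sec:codes} proves the coding theorem, and Section~\ref{sec:gap} computes the gap to Gaussian signalling. Section~\ref{sec:numerical} gives numerical values and Section~\ref{sec:conclusion} concludes.

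\emph{Notation:} Logarithms are natural. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $Q=1-\Phi$. The variables $W,W',W_i$ are standard normal and independent of everything else. In the proofs, $c$ and $C$ are positive constants that do not depend on $N$ and may change from line to line. Limits in $N$ may be taken along subsequences.

\section{System Model}\label{sec:model}

\subsection{Channel Model}

When Alice sends the real symbol $X_i$, Willie and Bob receive
\begin{align}
Y_i=X_i+W_i,\qquad Z_i=X_i+\sigma W_i',
\end{align}
respectively, where all the noise variables are independent and standard normal. Willie's noise power is normalized to one and $\sigma>0$ is arbitrary. Alice is subject either to a peak constraint $|X_i|\leq A$ or to an average power constraint $\bar P$.

\subsection{Binary Hypothesis Testing at Willie}

Willie uses $N$ samples to decide between $\Hnull$, under which all $X_i=0$, and $\Halt$, under which Alice transmits. A detector, possibly randomized, has false positive rate $\alpha$, miss detection rate $\beta$, and detection probability $1-\beta$. The constraint $\xi^{\ast}\geq1-\epsilon$, with $0<\epsilon<1$, means that
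\begin{align}
\alpha+\beta\geq1-\epsilon\quad\text{for every detector}.\tag{E}\label{E}
\end{align}
The Neyman-Pearson constraint, with $\alpha_0,\beta_0>0$ and $\alpha_0+\beta_0<1$, is
\begin{align}
\beta\geq\beta_0\quad\text{for every detector with }\alpha\leq\alpha_0.\tag{NP}\label{NP}
\end{align}
We handle the two together by setting $\alpha_0=\beta_0=(1-\epsilon)/2$ under \eqref{E} and defining
\begin{align}\label{params}
d=Q^{-1}(\alpha_0)+Q^{-1}(\beta_0)>0,\qquad \rho=\frac{Q^{-1}(\beta_0)}{d},\qquad \tau=\frac1{d^2},\qquad t_0=d^2\Big(\frac12-\rho\Big).
\end{align}
Under \eqref{E}, we have $d=2\Phi^{-1}((1+\epsilon)/2)$, $\rho=1/2$, and $t_0=0$.

\subsection{Mutual Information and Covert Capacity}

For an input distribution $\mu$, let $q_\mu$ be the density of $Z_i$ and let $I(\mu)=I(X_i;Z_i)$. The signalling problem of \cite{yan} under the exact constraint is
\begin{subequations}\label{opt}
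\begin{align}
\max_{\mu}~~&I(\mu),\\
\text{s.t.}~~&\text{\eqref{E} (or \eqref{NP}) holds when $X_1,\dots,X_N$ are i.i.d.\ with distribution $\mu$},\\
&\mu([-A,A])=1\quad\big(\text{or }\E[X_1^2]\leq\bar P\big).
\end{align}
\end{subequations}
Some power constraint is necessary. Otherwise, Alice could send a Gaussian symbol of arbitrarily large variance with probability $(1-\alpha_0-\beta_0)/N$, and zero otherwise. This input is covert and its mutual information is unbounded.

We also consider an operational problem with no i.i.d.\ assumption. A code of length $n$ and rate $R$ carries at least $e^{nR}$ equiprobable messages. It may use a randomized encoder and a secret key of any length. Each codeword satisfies $\max_i|x_i|\leq A$, or $\sum_ix_i^2\leq n\bar P$. The code is covert if \eqref{E} (or \eqref{NP}) holds over all detectors that read $N$ of the outputs $Y_1,\dots,Y_n$. Willie knows the code but not the key, and he may choose the positions randomly and adaptively. The covert capacity $\mathsf C_N$ is the supremum of the rates of covert codes whose average decoding error probability vanishes as $n\to\infty$, with $N$ fixed.

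\section{With a Peak Constraint}\label{sec:peak}

In this section, we solve \eqref{opt} under the peak constraint. The solution is described by the numbers $m_0,m_1,\dots$ defined, for $v$ near zero, by
\begin{align}\label{target}
\psi(l)=\int_0^le^{-\rho s-\tau s^2/2}\dd s,\qquad M(v)=\exp\big(\psi^{-1}(v^2/2)\big)=\sum_{k\geq0}\frac{m_k}{k!}v^k.
\end{align}
Here $m_0=m_2=1$ and the odd terms vanish. Let
\begin{align}
H_k=\det(m_{i+j})_{0\leq i,j\leq k},\qquad K=\min\{k:H_k\leq0\}.
\end{align}
Proposition~\ref{prop:K} below shows that $K$ is finite. We call the covertness constraint \emph{regular} if $H_K\neq0$.

We use two classical facts \cite{akhiezer}. First, a sequence whose Hankel matrices are all positive semidefinite is the moment sequence of a measure on $\mathbb R$ (Hamburger's theorem). Second, if $s_0=1,s_1,\dots,s_{2K-1}$ are real and $(s_{i+j})_{0\leq i,j<K}$ is positive definite, then exactly one distribution with $K$ atoms has these moments (the Gauss quadrature). Its atoms and weights are continuous in the $s_k$, and by uniqueness it is symmetric if the odd $s_k$ vanish. We denote the Gauss quadrature of $m_0,\dots,m_{2K-1}$ by $\nu_\infty$.

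\begin{theorem}\label{thm:peak}
Fix $\sigma>0$ and a regular covertness constraint. There are constants $a,b>0$ and $N_0$, and for each $N\geq N_0$ a symmetric distribution $\mu_N^{\ast}$ with exactly $K$ atoms, all in $(-bN^{-1/4},bN^{-1/4})$, such that the following hold.
\begin{enumerate}
\item[(a)] For every peak amplitude $A\in[bN^{-1/4},aN^{1/4}]$, $\mu_N^{\ast}$ is the unique solution to \eqref{opt}.
\item[(b)] Let $F(\mu)$ be the detection probability, under i.i.d.\ inputs with distribution $\mu$, of Willie's optimal detector for $\mu_N^{\ast}$. Then $F(\mu)>F(\mu_N^{\ast})$ for every $\mu\neq\mu_N^{\ast}$ on $[-aN^{1/4},aN^{1/4}]$ with $I(\mu)\geq I(\mu_N^{\ast})$.
\item[(c)] The power of $\mu_N^{\ast}$ is $(d+o(1))\sqrt{2/N}$. After scaling to unit power, its atoms and weights converge to those of $\nu_\infty$.
\end{enumerate}
\end{theorem}

We first determine $K$ in Section~\ref{sub:K} and collect the required estimates in Section~\ref{sub:est}. We then prove Theorem~\ref{thm:peak} in two steps. Section~\ref{sub:cand} constructs $\mu_N^{\ast}$ from a first-order optimality condition, and Section~\ref{sub:global} proves that it is globally optimal.

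\subsection{The Number of Constellation Points}\label{sub:K}

Let $\tau_0=(137+\sqrt{26201})/40$ and $\epsilon_0=2\Phi(1/(2\sqrt{\tau_0}))-1=0.1451\ldots$.

\begin{proposition}\label{prop:K}
We always have $2\leq K<\infty$. Moreover:
\begin{enumerate}
\item[(a)] Under \eqref{E}, we have $K\geq4$ and $m_4=9/2$, and $K\to\infty$ as $\epsilon\to1$. The values of $\epsilon$ that are not regular have no accumulation point in $(0,1)$.
\item[(b)] For $\epsilon<\epsilon_0$, \eqref{E} is regular and $K=4$. The atoms of $\nu_\infty$ are $\pm u_-$ and $\pm u_+$, where
\begin{align}\label{four}
u_\pm^2=1+\frac{67+30\tau}{14}\pm\sqrt{\Big(\frac{67+30\tau}{14}\Big)^2+\frac72},\qquad \nu_\infty(\{-u_+,u_+\})=\frac{1-u_-^2}{u_+^2-u_-^2}.
\end{align}
\item[(c)] For $\beta_0>\Phi\big(\frac25Q^{-1}(\alpha_0)\big)$, \eqref{NP} is regular and $K=2$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Since $H_0=H_1=1$, we have $K\geq2$. Suppose that all the Hankel matrices of $(m_k)$ are positive semidefinite, so that some distribution has these moments. As $M$ has a positive radius of convergence, this distribution has an exponential moment. Its characteristic function $\chi$ is therefore real analytic on $\mathbb R$, and $|\chi'|\leq\sqrt{m_2}=1$. The function $\psi$ maps $\mathbb R$ onto a bounded interval $(-\psi_-,\psi_+)$ and has an analytic inverse. By analytic continuation, $\chi(s)=e^{l}$ with $l=\psi^{-1}(-s^2/2)$ for $0\leq s<\sqrt{2\psi_-}$. Hence
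\begin{align}
\chi'(s)=-s\,e^{(1+\rho)l+\tau l^2/2}.
\end{align}
As $s\uparrow\sqrt{2\psi_-}$, we have $l\to-\infty$ and $\chi'(s)\to-\infty$, a contradiction. So some Hankel matrix has a negative eigenvalue, and $K<\infty$ by Sylvester's criterion.

With $u=\psi(l)$, induction gives $\mathrm d^ke^l/\mathrm du^k=e^l\psi'(l)^{-k}R_k(l)$, where $R_0=1$ and $R_{k+1}=R_k'+(1+k\rho+k\tau l)R_k$. Thus $m_{2k}=(2k-1)!!\,R_k(0)$ is a polynomial in $\rho$ and $\tau$. In particular,
\begin{align}
m_4&=3(1+\rho),\qquad m_6=15\big[(1+\rho)(1+2\rho)+\tau\big],\notag\\
m_8&=105\big[(1+\rho)(1+2\rho)(1+3\rho)+(4+7\rho)\tau\big].
\end{align}
Separating the even and odd indices gives
\begin{align}\label{ratios}
\frac{H_2}{H_1}=m_4-1,\qquad\frac{H_3}{H_2}=m_6-m_4^2,\qquad\frac{H_4}{H_3}=m_8-m_4^2-\frac{(m_6-m_4)^2}{m_4-1}.
\end{align}
So $H_2<0$ if and only if $\rho<-2/3$, which is the condition in (c).

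For $\rho=1/2$, the ratios in \eqref{ratios} are $\frac72$, $\frac{99}4+15\tau$, and $\frac9{28}(929+1370\tau-200\tau^2)$. Hence $K\geq4$, and $H_4<0$ exactly when $\tau>\tau_0$, i.e., $\epsilon<\epsilon_0$. In that case, for $U\sim\nu_\infty$, the variable $U^2-1$ takes two values and its first three moments are $0$, $\frac72$, and $\frac{67}2+15\tau$. This gives \eqref{four}.

Finally, at $\rho=1/2$ and $\tau=0$ we have $M(v)=(1-v^2/4)^{-2}$, which is the moment generating function of a sum of two independent Laplace variables. Every polynomial $H_k$ is therefore positive at $\tau=0$. It follows that $K\to\infty$ as $\tau\to0$ and that each $H_k$ has finitely many zeros. Having a negative eigenvalue is an open condition, so $K$ is locally bounded on $\tau>0$. This proves (a).
\end{IEEEproof}

\subsection{Detection Probability and Mutual Information at Low Power}\label{sub:est}

A \emph{shape} is a symmetric distribution with unit variance. Let $\mathcal S_B$ be the weakly compact set of shapes $\nu$ with $\E[e^{U^2/B}]\leq2$ for $U\sim\nu$. For $\nu\in\mathcal S_B$ and $0\leq P\leq1$, define
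\begin{align}
\Lambda_{\nu,P}(w)=\log\E\big[e^{wU-PU^2/2}\big].
\end{align}
The input $\sqrt PU$ has the per-sample log-likelihood ratio $\ell(y)=\Lambda_{\nu,P}(\sqrt Py)$ at Willie. The function $\Lambda_{\nu,P}$ is even and strictly convex. By uniform integrability, it and its derivatives are jointly continuous in $(\nu,P,w)$. Moreover,
\begin{align}\label{poly}
|\Lambda_{\nu,P}^{(k)}(w)|\leq C_{k,B}(1+|w|)^k,\qquad k\geq1.
\end{align}
Indeed, this derivative is the $k$-th cumulant of $\nu$ tilted by $e^{wU-PU^2/2}$, so it is bounded by a multiple of the tilted $k$-th absolute moment. The normalizing constant is at least $e^{-1/2}$ by Jensen's inequality. Splitting at $|U|=2B|w|$ bounds the moment by $(2B|w|)^k+e^{1/2}\E[|U|^ke^{U^2/(2B)}]$.

The next lemma allows the actual input to differ from the one for which $\ell$ is designed.

\begin{lemma}\label{lem:llt}
Let $P=P_N$ satisfy $NP^2/2\to\delta^2$ with $\delta>0$, let $\nu_N\in\mathcal S_B$, and put $\Lambda=\Lambda_{\nu_N,P}$ and $\ell(y)=\Lambda(\sqrt Py)$. Let $X,X_1,X_2,\dots$ be i.i.d., with a distribution that depends on $N$ and satisfies
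\begin{align}\label{admissible}
\E[X^2]/P\to r\in[0,\infty),\qquad \E\big[(\sqrt PX)^{2k}\big]=o(P^2)\ \text{ for each }k\geq2.
\end{align}
Let $S_j=\sum_{i\leq j}\ell(X_i+W_i)$. For $j\in\{N-2,N-1,N\}$, the distribution function of $S_j$ and each of its derivatives converge uniformly to those of $\mathcal N(\delta^2(r-\frac12),\delta^2)$.
\end{lemma}

\begin{IEEEproof}
Put $Y=X+W$ and $w=\sqrt PY$, and let $\kappa$ be the fourth moment of $\nu_N$. By \eqref{poly} and evenness,
\begin{align}
\ell(Y)=\Lambda(0)+\Lambda''(0)\frac{w^2}2+\Lambda^{(4)}(0)\frac{w^4}{24}+O(w^6+w^{12}),
\end{align}
where direct expansion in $P$ gives
\begin{align*}
\Lambda(0)=-\frac P2+\frac{\kappa-1}8P^2+O(P^3),\quad\Lambda''(0)=1-\frac{\kappa-1}2P+O(P^2),\quad\Lambda^{(4)}(0)=\kappa-3+O(P).
\end{align*}
By \eqref{admissible}, $\E[Y^2]=1+rP+o(P)$, $\E[Y^4]\to3$, and $\E[w^{2k}]=o(P^2)$ for $k\geq3$. Hence $\E[\ell(Y)]=(\frac r2-\frac14)P^2+o(P^2)$. Since $\ell(Y)=P(Y^2-1)/2+O(P^2+w^4+w^{12})$, we also have $\E[\ell(Y)^2]=P^2/2+o(P^2)$ and $\E[\ell(Y)^4]=o(P^2)$. Lyapunov's theorem now gives convergence in distribution.

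To pass to derivatives, we bound the characteristic function of $h(Y)$, where $h=\ell/P$. The function $h$ is even and convex, and $\frac12\leq h''\leq2$ on $[-2,2]$ for large $N$. The density $f$ of $Y$ satisfies $f\leq1$, $\int|f'|\leq1$, and $f\geq c$ on $[1,2]$.

Let $|\omega|\geq1$. On $|y|\geq|\omega|^{-1/2}$, the derivative $h'$ is monotone and $|h'|\geq|\omega|^{-1/2}/2$. Integrating by parts there, and using $f\leq1$ elsewhere, gives $|\E[e^{\mathrm i\omega h(Y)}]|\leq C|\omega|^{-1/2}$. In addition, $\frac12\leq h'\leq4$ on $[1,2]$, so the density of $h(Y)$ is bounded below on an interval of length $\frac12$. This gives $|\E[e^{\mathrm i\omega h(Y)}]|\leq1-c\min(\omega^2,1)$ for all $\omega$.

Together, the two bounds give $|\E[e^{\mathrm i\omega h(Y)}]|\leq(1+\omega^2)^{-c}$. For any fixed $k$ and large $N$, Bernoulli's inequality yields
\begin{align}
\big|\E[e^{\mathrm i\omega S_j}]\big|\leq(1+P^2\omega^2)^{-cj}\leq\big(1+cjP^2\omega^2/k\big)^{-k}.
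\end{align}
Since $jP^2\to2\delta^2$, Fourier inversion and dominated convergence complete the proof.
\end{IEEEproof}

In the setting of Lemma~\ref{lem:llt}, consider the detector $S_N>t_N$, where $t_N\to t$. Define
\begin{align}
\Psi_j(l)&=\Pr(S_j+l>t_N),\qquad\Psi(l)=\Phi\Big(\frac{l+\delta^2(r-\frac12)-t}{\delta}\Big),\\
g_N(v)&=\E\big[\Psi_{N-1}\big(\Lambda(v+\sqrt PW)\big)\big],\\
\tilde g_N(v,v')&=\E\big[\Psi_{N-2}\big(\Lambda(v+\sqrt PW)+\Lambda(v'+\sqrt PW')\big)\big].
\end{align}
Thus $g_N(\sqrt Px)$ is the detection probability given that one symbol equals $x$, and $\tilde g_N$ plays the same role for two symbols. Lemma~\ref{lem:llt}, \eqref{poly}, the chain rule, and dominated convergence give the following corollary.

\begin{corollary}\label{cor:g}
The functions $g_N$ and $\tilde g_N$ are even in each variable. For large $N$, each of their derivatives is bounded by a polynomial that does not depend on $N$. If $\nu_N\to\nu$, then $g_N$ and each of its derivatives converge locally uniformly to those of $\Psi\circ\Lambda_{\nu,0}$.
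\end{corollary}

For $(\delta,t,r)=(d,t_0,1)$, we have $\Psi(l)=\Phi(\rho d+l/d)$, and therefore
\begin{align}\label{Psipsi}
\Psi(l)=\Psi(0)+\Psi'(0)\psi(l).
\end{align}
This explains \eqref{target}. A shape with moment generating function $M$ would make the limiting detection cost of a symbol exactly proportional to its energy.

We now turn to Bob. Let $q$ be his output density for the input $\sqrt PU$, where $U\sim\nu\in\mathcal S_B$ and $P\leq\min(1,\sigma^2)$. Then
\begin{align}\label{iota}
\iota(x)\triangleq\KL\big(\mathcal N(x,\sigma^2)\,\|\,q\big)=\frac{x^2}{2\sigma^2}-b_N(\sqrt Px),\qquad b_N(v)=\E\Big[\Lambda_{\nu,P/\sigma^2}\Big(\frac{v+\sigma\sqrt PW}{\sigma^2}\Big)\Big].
\end{align}
The function $b_N$ is even. By \eqref{poly}, it and each of its derivatives are bounded on $[-1,1]$, uniformly in $\nu$ and $P$. Every $\mu$ of finite power satisfies the standard identity
\begin{align}\label{golden}
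I(\mu)=\int\iota\dd\mu-\KL(q_\mu\|q).
\end{align}
Finally, uniformly over $\mathcal S_B$,
\begin{align}\label{Iexp}
I(\sqrt PU;\sqrt PU+\sigma W)=\tfrac12\log(1+P/\sigma^2)+O(P^4).
\end{align}
To see this, let $q_0$ and $q_G$ be the centred normal densities with variances $\sigma^2$ and $\sigma^2+P$, so that $q_G\geq q_0/2$. The deficit in \eqref{Iexp} is $\KL(q\|q_G)$. The $\chi^2$ bound and the Hermite expansion give
\begin{align*}
\KL(q\|q_G)\leq2\int\frac{(q-q_G)^2}{q_0}=2\sum_{k\geq4}\frac{P^k}{\sigma^{2k}k!}\big(\E[U^k]-\E[W^k]\big)^2=O(P^4),
\end{align*}
where we used $(\E[U^k])^2\leq2B^kk!$ and $(\E[W^k])^2\leq k!$.

\subsection{Construction of the Constellation}\label{sub:cand}

\begin{proposition}\label{prop:cand}
Fix $\sigma>0$ and a regular covertness constraint. For large $N$, there are a $K$-point shape $\nu_N$ whose atoms and weights tend to those of $\nu_\infty$, a power $P=(d+o(1))\sqrt{2/N}$, and a threshold $t_N\to t_0$ with the following properties. Let $\mu_N^{\ast}$ be the distribution of $\sqrt PU$ with $U\sim\nu_N$, and take it as the input.
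\begin{enumerate}
\item[(a)] The error rates of the detector $S_N>t_N$ satisfy $(\alpha_N,\beta_N)\to(\alpha_0,\beta_0)$. Under \eqref{E}, $t_N=0$ and $\alpha_N+\beta_N=1-\epsilon$. Under \eqref{NP}, $(\alpha_N,\beta_N)=(\alpha_0,\beta_0)$.
\item[(b)] There are a constant $v_0\in(0,1]$, numbers $c_N$, and multipliers $\lambda_N$ with $c\sqrt N\leq\lambda_N\leq C\sqrt N$, such that
\begin{align}\label{KKT}
Ng_N(\sqrt Px)-\lambda_N\iota(x)\geq c_N\qquad\text{for }|x|\leq v_0/\sqrt P,
\end{align}
with equality at the atoms of $\mu_N^{\ast}$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
\emph{Parameters.} Let $\theta=(\delta,t,\eta,s_4,s_6,\dots,s_{2K-2})\in\mathbb R^{K+1}$ range over a small closed ball centred at
\begin{align}
\theta_0=\big(d,\ t_0,\ \phi(\rho d)/d,\ m_4,\dots,m_{2K-2}\big).
\end{align}
There are no $s$-coordinates if $K=2$. Let $\nu$ be the Gauss quadrature with unit variance, zero odd moments, and even moments $s_4,\dots,s_{2K-2}$, and let $u_1,\dots,u_K$ be its atoms. These shapes lie in a common $\mathcal S_B$. Put $P=\delta\sqrt{2/N}$. Take $\sqrt PU$ as the input and its likelihood ratio test $S_N>t$ as the detector. Denote the error rates by $\alpha,\beta$, and let
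\begin{align}\label{G}
G_N(v)=g_N(v)-\eta\big(v^2/2-\sigma^2Pb_N(v)\big).
\end{align}
By \eqref{iota}, $G_N(\sqrt Px)=g_N(\sqrt Px)-\eta\sigma^2P\iota(x)$.

\emph{Interpolation.} In the variable $v=\sqrt Px$, the constellation points are $v_j=Pu_j$. For $g\in C^{2K}[-1,1]$, let $\|g\|=\max_{k\leq2K}\sup|g^{(k)}|$. Let $Tg$ be the polynomial of degree less than $2K$ that matches $g$ and $g'$ at every $v_j$. It is even if $g$ is even. In Newton's form of $Tg$, the divided difference of order $k$ equals $g^{(k)}/k!$ at a point between the nodes, and the nodes tend to zero. Hence the coefficients of $Tg$ are at most $C\|g\|$. Also, if a sequence of functions converges in $\|\cdot\|$, their interpolants converge to the Taylor polynomial of the limit at zero. The remainder formula is
\begin{align}\label{hermite}
g(v)-Tg(v)=\frac{g^{(2K)}(\zeta)}{(2K)!}\,\Pi(v),\qquad\Pi(v)=\prod_{j=1}^K(v-v_j)^2,
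\end{align}
where $\zeta$ is in the convex hull of $v$ and the nodes.

\emph{Equations.} Define $\Gamma_N(\theta)\in\mathbb R^{K+1}$ as follows. Its first two entries are $(t,\alpha+\beta-1+\epsilon)$ under \eqref{E}, and $(\alpha-\alpha_0,\beta-\beta_0)$ under \eqref{NP}. Its other entries are the coefficients of $v^2,v^4,\dots,v^{2K-2}$ in $TG_N$.

The map $\Gamma_N$ is continuous. Indeed, the level sets of $\sum_i\ell(y_i)$ are Lebesgue null by strict convexity, so $\alpha$, $\beta$, and $\Psi_{N-1}(\ell(y))$ are continuous in $\theta$. It follows that $g_N(v)=\int\Psi_{N-1}(\ell(y))\phi(y-v/\sqrt P)\dd y$ and $g_N'(v)$ are jointly continuous in $(\theta,v)$, as are $b_N$ and $b_N'$.

Apply Lemma~\ref{lem:llt}, with $r=0$ and $r=1$, and Corollary~\ref{cor:g} along an arbitrary convergent sequence of parameters. This shows that $\Gamma_N$ converges uniformly to the smooth map $\Gamma$ formed in the same way from
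\begin{align}
\alpha=Q\Big(\frac\delta2+\frac t\delta\Big),\qquad\beta=Q\Big(\frac\delta2-\frac t\delta\Big),
\end{align}
and from the Taylor coefficients of $G(v)=\Psi(\Lambda_{\nu,0}(v))-\eta v^2/2$.

\emph{Solving the equations.} At $\theta_0$ we have $\nu=\nu_\infty$ and $\eta=\Psi'(0)$. Let $\bar m$ be the moment of order $2K$ of $\nu_\infty$. Replacing $m_{2K}$ by $\bar m$ makes the determinant $H_K$ vanish, because $\nu_\infty$ has only $K$ atoms. Hence $\bar m-m_{2K}=-H_K/H_{K-1}$, which is positive by regularity. All lower moments of $\nu_\infty$ equal the $m_k$, so \eqref{target} and \eqref{Psipsi} give, at $\theta_0$,
\begin{align}\label{Glimit}
G(v)=\Psi(0)+\Psi'(0)\frac{\bar m-m_{2K}}{(2K)!}\,v^{2K}+O(v^{2K+2}).
\end{align}
Together with \eqref{params}, this shows that $\Gamma(\theta_0)=0$.

The Jacobian $J$ of $\Gamma$ at $\theta_0$ is block triangular. The first two entries of $\Gamma$ depend only on $(\delta,t)$ and have a non-singular Jacobian. The coefficient of $v^2$ is $(\Psi'(0)-\eta)/2$. For $k\geq2$, the coefficient of $v^{2k}$ is $\Psi'(0)s_{2k}/(2k)!$ plus a function of $\delta$, $t$, and the lower moments. So $J$ is invertible. For every sufficiently small closed ball centred at $\theta_0$, the map $\theta\mapsto\theta-J^{-1}\Gamma_N(\theta)$ therefore sends the ball into itself once $N$ is large. Brouwer's theorem gives $\theta_N\to\theta_0$ with $\Gamma_N(\theta_N)=0$, which proves (a).

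At $\theta_N$, the even polynomial $TG_N$ is constant. By \eqref{Glimit} and Corollary~\ref{cor:g}, there is $v_0\in(0,1]$ such that $G_N^{(2K)}>0$ on $[-v_0,v_0]$ for large $N$. By \eqref{hermite}, $G_N$ is at least that constant on $[-v_0,v_0]$, with equality at the nodes. This is (b), with $\lambda_N=N\eta\sigma^2P$.
\end{IEEEproof}

\subsection{The Constellation is Globally Optimal}\label{sub:global}

From now on, $P$, $\ell$, $t_N$, $\iota$, and $\mu^{\ast}=\mu_N^{\ast}$ are those of Proposition~\ref{prop:cand}. We keep the detector $S_N>t_N$ fixed and write $F(\mu)$ for its detection probability under i.i.d.\ inputs with distribution $\mu$. Let
\begin{align}
F^{\ast}=F(\mu^{\ast}),\qquad I^{\ast}=I(\mu^{\ast}),\qquad\Delta_I=I(\mu)-I^{\ast},\qquad D=\KL(q_\mu\|q_{\mu^{\ast}}).
\end{align}
This detector is the likelihood ratio test for $\mu^{\ast}$. By Proposition~\ref{prop:cand}(a) and the Neyman-Pearson lemma, $\mu^{\ast}$ is covert. Moreover, $F^{\ast}=\alpha_N+\epsilon$ under \eqref{E} and $F^{\ast}=1-\beta_0$ under \eqref{NP}. In both cases,
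\begin{align}\label{necessary}
\text{against a covert input, a detector with $\alpha\leq\alpha_N$ has detection probability at most $F^{\ast}$.}
\end{align}

Since $F$ need not be convex, the first-order condition \eqref{KKT} does not suffice. The next proposition shows that the strict concavity of the mutual information outweighs the curvature of $F$.

\begin{proposition}\label{prop:stab}
Under the assumptions of Proposition~\ref{prop:cand}, there are $a>0$ and $N_0$ such that the following holds for $N\geq N_0$. If $\mu$ is supported on $[-aN^{1/4},aN^{1/4}]$, $\Delta_I\geq-aN^{-1/2}$, and $F(\mu)\leq F^{\ast}+a$, then
\begin{align}\label{stab}
F(\mu)-F^{\ast}\geq\lambda_N\Big(\Delta_I-\frac{|\Delta_I|}2+\frac D2\Big).
\end{align}
\end{proposition}

\begin{IEEEproof}
Suppose not. Then along a subsequence of $N$ there are distributions $\mu=\mu_N$ that violate \eqref{stab}, are supported on $[-A,A]$ with $A=A_N\geq1$, and satisfy
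\begin{align}
A^2P\to0,\qquad\Delta_I\geq-o(P),\qquad F(\mu)\leq F^{\ast}+o(1).
\end{align}
They differ from $\mu^{\ast}$, so $D>0$ because Gaussian convolution is injective. Let $\Delta_k=\int x^k\dd(\mu-\mu^{\ast})$.

\emph{Step 1: $\Delta_2=o(P)$ and $\Delta_I=o(P)$.} Let $X\sim\mu$. We have $I(\mu)\leq\E[X^2]/(2\sigma^2)$, and $I^{\ast}=(1+o(1))P/(2\sigma^2)$ by \eqref{Iexp}. So every limit point $r$ of $\E[X^2]/P$ lies in $[1,\infty]$.

If $r<\infty$, then \eqref{admissible} holds, because $\E[(\sqrt PX)^{2k}]\leq(A^2P)^{k-1}P\,\E[X^2]$. Lemma~\ref{lem:llt} gives $F(\mu)\to\Phi(\rho d+(r-1)d)$, while $F^{\ast}\to\Phi(\rho d)$. Hence $r=1$.

If $r=\infty$, replace each symbol independently by zero with the probability that reduces the power to $2P$. This cannot increase $F$, because $\ell(y)$ increases with $|y|$ and $|x+W|$ is stochastically larger than $|W|$. The new detection probability tends to $\Phi(\rho d+d)>\Phi(\rho d)$, a contradiction. Thus $\Delta_2=o(P)$, and the upper bound on $I(\mu)$ then gives $\Delta_I=o(P)$.

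\emph{Step 2: $D$ controls the moments.} We claim that
\begin{align}\label{moments}
|\Delta_{2k}|\leq C\big(\sqrt D+A^{2k-2}D\big),\qquad2\leq k\leq K.
\end{align}
Write $q=q_\mu$ and $q^{\ast}=q_{\mu^{\ast}}$. Let $h$ be the scaled Hermite polynomial with $\E[h(x+\sigma W)]=x^{2k}$. Then $|\Delta_{2k}|\leq\int|h||q-q^{\ast}|$, and we split this integral at $|z|=2A$.

If $z=x+\sigma W$ with $|x|\leq A$ and $|z|>2A$, then $|z|\leq2\sigma|W|$. Hence $\int_{|z|>2A}h^2(q+q^{\ast})\leq C$. The Cauchy-Schwarz inequality and $\int(\sqrt q-\sqrt{q^{\ast}})^2\leq D$ bound the outer part by $C\sqrt D$.

For the inner part, we use Young's inequality
\begin{align*}
s|u-1|\leq(u\log u-u+1)+(e^s-1-s),\qquad s,u\geq0,
\end{align*}
with $u=q(z)/q^{\ast}(z)$, $s=\gamma|h(z)|$, and $0<\gamma\leq cA^{2-2k}$. For small $c$, we have $s\leq(1+z^2)/(8\sigma^2)$ on $|z|\leq2A$. We also have $e^s-1-s\leq s^2e^s$, and $q^{\ast}(z)\leq Ce^{-z^2/(4\sigma^2)}$ since $\mu^{\ast}$ is supported on $[-1,1]$. Integrating against $q^{\ast}$ bounds the inner part by $D/\gamma+C\gamma$. The choice $\gamma=\min(\sqrt D,cA^{2-2k})$ proves \eqref{moments}.

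\emph{Step 3: the moments control smooth even functions.} Let $g\in C^{2K}[-1,1]$ be even. By \eqref{hermite}, $|g-Tg|\leq\|g\|\Pi$. Both sides vanish at the nodes, so
\begin{align*}
\Big|\int(g-Tg)(\sqrt Px)\dd(\mu-\mu^{\ast})\Big|\leq\|g\|\int\Pi(\sqrt Px)\dd(\mu-\mu^{\ast}).
\end{align*}
The polynomials $Tg$ and $\|g\|\Pi$ are even, have degree at most $2K$, and have coefficients at most $C\|g\|$. With \eqref{moments} and $A^2P\leq1$, we obtain
\begin{align}\label{smooth}
\Big|\int g(\sqrt Px)\dd(\mu-\mu^{\ast})\Big|\leq C\|g\|\sum_{k=1}^KP^k|\Delta_{2k}|\leq C\|g\|\,\mathcal E,\qquad\mathcal E\triangleq P|\Delta_2|+P^2\sqrt D+PD.
\end{align}

\emph{Step 4: a bound on $\mathcal E$.} By \eqref{golden}, \eqref{iota}, and \eqref{smooth} with $g=b_N$,
\begin{align}\label{ID}
\Delta_I+D=\int\iota\dd(\mu-\mu^{\ast})=\frac{\Delta_2}{2\sigma^2}+O(\mathcal E).
\end{align}
With Step 1, this gives $D=o(P)$. It also gives $|\Delta_2|\leq C(|\Delta_I|+D+P^2\sqrt D)$. Since $NP^2$ is bounded, we conclude that
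\begin{align}\label{Ebound}
N^2\mathcal E^2\leq C\big(N\Delta_I^2+ND^2+D\big)=o(\lambda_N)\big(|\Delta_I|+D\big).
\end{align}

\emph{Step 5: expansion of $F$.} Let $\mu_s=\mu^{\ast}+s(\mu-\mu^{\ast})$. The function $s\mapsto F(\mu_s)$ is a polynomial, and Taylor's theorem gives
\begin{align}\label{taylor}
F(\mu)-F^{\ast}=N\int g_N(\sqrt Px)\dd(\mu-\mu^{\ast})+\binom N2\iint\tilde g_N(\sqrt Px,\sqrt Px')\dd(\mu-\mu^{\ast})^{\otimes2}.
\end{align}
Here $g_N$ is computed with the input $\mu^{\ast}$, and $\tilde g_N$ with the input $\mu_s$ for some $s=s_N\in[0,1]$. By \eqref{KKT} and \eqref{ID}, the first term is at least $\lambda_N(\Delta_I+D)$. By Step 1, $\mu_s$ satisfies \eqref{admissible} with $r=1$, so Corollary~\ref{cor:g} bounds the derivatives of $\tilde g_N$ on $[-1,1]^2$. Applying \eqref{smooth} in each variable in turn shows that the second term is $O(N^2\mathcal E^2)$. By \eqref{Ebound}, inequality \eqref{stab} holds for large $N$, a contradiction.
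\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:peak}]
Proposition~\ref{prop:cand} gives (c) and the bound on the atoms. Let $\mu$ be supported on $[-aN^{1/4},aN^{1/4}]$ with $\Delta_I\geq0$ and $F(\mu)\leq F^{\ast}$. Then \eqref{stab} forces $D=0$, so $\mu=\mu^{\ast}$. This proves (b). Since $\mu^{\ast}$ is feasible, and every feasible $\mu$ has $F(\mu)\leq F^{\ast}$ by \eqref{necessary}, part (a) follows from (b).
\end{IEEEproof}

\section{With an Average Power Constraint}\label{sec:average}

In this section, we remove the peak constraint and show that arbitrarily large symbols yield a gain that is at most exponentially small in $\sqrt N$.

\begin{theorem}\label{thm:average}
Fix $\sigma>0$, $\bar P>0$, and a regular covertness constraint. There is $c_0>0$ such that, for all large $N$, the supremum in \eqref{opt} under the average power constraint lies in $[I(\mu_N^{\ast}),\,I(\mu_N^{\ast})+e_N]$, where $e_N=e^{-c_0\sqrt N}$.
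\end{theorem}

\begin{IEEEproof}
The lower bound holds because $\mu^{\ast}$ is feasible for large $N$. For the upper bound, let $A=aN^{1/4}$ with $a$ from Proposition~\ref{prop:stab}. Let Willie raise an alarm if $S_N>t_N$ or $\max_i|Y_i|>A/2$, and then cancel it with probability $2NQ(A/2)/\alpha_N$. The false positive rate is at most $\alpha_N$. Denote the detection probability under i.i.d.\ inputs by $\tilde F(\mu)$. By \eqref{necessary}, it suffices to prove that
\begin{align}\label{avclaim}
\int x^2\dd\mu\leq\bar P\ \text{ and }\ I(\mu)\geq I^{\ast}+e_N\quad\Longrightarrow\quad\tilde F(\mu)\geq F^{\ast}+e_N.
\end{align}

Suppose that $\mu$ violates \eqref{avclaim}. Let $p=\mu(|x|>A)\leq\bar P/A^2$, let $\mu'$ be $\mu$ conditioned on $[-A,A]$, and let $p_N=1-(1-p)^N$. Conditioning on whether some symbol exceeds $A$ in magnitude gives
\begin{align}\label{Ftilde}
F^{\ast}+e_N>\tilde F(\mu)\geq F(\mu')+p_N\big(1-F(\mu')\big)-\zeta_N,
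\end{align}
where $\zeta_N=(1+2N/\alpha_N)Q(A/2)\leq e^{-a^2\sqrt N/9}$ for large $N$. So both $F(\mu')$ and $p_N$ are below $F^{\ast}+e_N+\zeta_N$, which is bounded away from one. Hence $Np=O(1)$, and $p_N(1-F(\mu'))\geq c_1Np$ for a constant $c_1>0$.

Conditioning on the indicator of $\{|X|>A\}$, whose entropy is at most $p\log(e/p)$, gives
\begin{align}
I(\mu)\leq p\log\frac ep+I(\mu')+\frac p2\log\Big(1+\frac{\bar P}{p\sigma^2}\Big)\leq I(\mu')+Cp\log\frac ep.
\end{align}
Thus $I(\mu')-I^{\ast}\geq e_N-Cp\log(e/p)\geq-O(N^{-1}\log N)$, and Proposition~\ref{prop:stab} applies to $\mu'$. Substituting \eqref{stab} into \eqref{Ftilde}, we obtain
\begin{align}\label{avfinal}
e_N+\zeta_N>\frac{\lambda_Ne_N}2-C_1\sqrt N\,p\log\frac ep+c_1Np\geq\frac{\lambda_Ne_N}2-C_1\sqrt N\,e^{-(c_1/C_1)\sqrt N},
\end{align}
where the last step minimizes over $p$. The constants $c_1$ and $C_1$ do not depend on $c_0$ or $\mu$. If $c_0<\min(a^2/9,c_1/C_1)$, then \eqref{avfinal} fails for large $N$, because $\lambda_N\to\infty$.
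\end{IEEEproof}

\section{Covert Communications with Arbitrary Codes}\label{sec:codes}

A code may correlate its symbols, or randomize among several symbol distributions, in order to confuse Willie. In this section, we prove that neither helps. The reason is that one detector defeats all better inputs at once, by Theorem~\ref{thm:peak}(b).

\begin{theorem}\label{thm:codes}
Fix $\sigma>0$ and a regular covertness constraint, and let $N$ be sufficiently large.
\begin{enumerate}
\item[(a)] Under a peak constraint $A\in[bN^{-1/4},aN^{1/4}]$, we have $\mathsf C_N=I(\mu_N^{\ast})$, and no secret key is needed. For every sequence of covert codes with vanishing error probability and rates tending to $\mathsf C_N$, the empirical distribution of the transmitted codeword converges weakly to $\mu_N^{\ast}$ in probability.
\item[(b)] Under a fixed average power constraint, $I(\mu_N^{\ast})\leq\mathsf C_N\leq I(\mu_N^{\ast})+e^{-c_0\sqrt N}$.
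\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In this proof, $N$ is fixed and $n\to\infty$.

\emph{Achievability.} Let $0<R<I^{\ast}$ and draw $\lceil e^{nR}\rceil$ codewords with i.i.d.\ symbols from $\mu^{\ast}$. They meet the power constraint. By the channel coding theorem, the expected error probability vanishes. There are at most $(nK)^N$ choices of $N$ positions and a symbol pattern on them, and each pattern has probability bounded below independently of $n$. By Hoeffding's inequality and a union bound, with probability tending to one, the frequency of every such pattern in the codebook is at most $1+1/n$ times its probability. Fix codebooks with this property and with vanishing error probability.

The joint density of any $N$ outputs at Willie is then at most $1+1/n$ times the i.i.d.\ density. The likelihood of the record of an adaptive detector is the product of its selection probabilities and the joint density of the outputs that it reads. Its detection probability is therefore at most $\pi+1/n$, where $\pi$ is its detection probability under i.i.d.\ inputs from $\mu^{\ast}$. For such inputs the positions are irrelevant, so its false positive rate $\alpha$ and the miss rate $1-\pi$ satisfy the covertness constraint.

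Now add messages that are mapped to the zero codeword and make up a fraction $f\in[n^{-1/2},2n^{-1/2}]$ of all messages. The error probability still vanishes, and the detection probability is at most $(1-f)(\pi+1/n)+f\alpha$. For large $n$, this is at most $\alpha+\epsilon$ under \eqref{E}, and at most $1-\beta_0$ under \eqref{NP} when $\alpha\leq\alpha_0$. So the code is covert.

\emph{Empirical distributions of reliable codes.} Consider codes with vanishing error probability whose rates have lower limit at least $R$. Let $\hat\mu$ be the empirical distribution of the transmitted codeword. We show by the usual change of measure argument that
\begin{align}\label{types}
\Pr\big(I(\hat\mu)\leq R_1\big)\to0\qquad\text{for every }R_1<R.
\end{align}
Take $\bar P=A^2$ in the peak case, and fix $R_1<R_2<R_3<R$. The set $\mathcal K$ of distributions with power at most $\bar P$ and $I\leq R_1$ is weakly compact, since $I$ is lower semicontinuous. For $\mu\in\mathcal K$, let $\tilde q$ be $q_\mu$ mixed with a Cauchy density of small weight, and let $\tilde\iota(x)=\KL(\mathcal N(x,\sigma^2)\|\tilde q)$. Then $\int\tilde\iota\dd\mu<R_2$. The function $\tilde\iota$ is continuous and grows at most logarithmically, so this inequality persists in a weak neighbourhood of $\mu$ in $\mathcal K$. Finitely many such neighbourhoods cover $\mathcal K$.

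Given a codeword whose empirical distribution lies in one of them, the sum $\sum_i\log[\sigma^{-1}\phi(W_i')/\tilde q(Z_i)]$ has mean below $nR_2$ and variance $O(n)$. It therefore exceeds $nR_3$ with probability $O(1/n)$. For each key the decoding regions are disjoint, so the probability that this sum is at most $nR_3$ and Bob decodes correctly is at most $e^{nR_3}$ divided by the number of messages. This tends to zero, which proves \eqref{types}.

\emph{Converse.} Let Willie read $N$ distinct positions chosen uniformly at random and apply the detector $S_N>t_N$. Sampling symbols with and without replacement differ by at most $N^2/n$ in total variation. So \eqref{necessary} gives
\begin{align}\label{meanF}
\E[F(\hat\mu)]\leq F^{\ast}+N^2/n.
\end{align}
In the peak case, $F$ and $I$ are weakly continuous on the compact set of distributions on $[-A,A]$. Suppose $R\geq I^{\ast}$, and let the random distribution $\hat\mu_\infty$ be any subsequential limit in law of $\hat\mu$. By \eqref{types} and \eqref{meanF}, $I(\hat\mu_\infty)\geq R$ almost surely and $\E[F(\hat\mu_\infty)]\leq F^{\ast}$. Theorem~\ref{thm:peak}(b) forces $\hat\mu_\infty=\mu^{\ast}$ almost surely, and hence $R=I^{\ast}$. This proves (a).

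In the average power case, \eqref{meanF} holds with $\tilde F$ in place of $F$. If $R>I^{\ast}+e_N$, then \eqref{types} and \eqref{avclaim} give $\liminf_n\E[\tilde F(\hat\mu)]\geq F^{\ast}+e_N$, a contradiction. This proves (b).
\end{IEEEproof}

\section{The Gap to Gaussian Signalling}\label{sec:gap}

In this section, we compute what Alice loses if she fixes the shape of her input and optimizes only its power.

\begin{theorem}\label{thm:gap}
Fix $\sigma>0$ and a regular constraint \eqref{E}. Let $\nu\in\mathcal S_B$, for some $B$, have fourth moment $\kappa$. Let $I_N(\nu)$ be the largest mutual information of an i.i.d.\ input of shape $\nu$ that satisfies \eqref{E}. Then, as $N\to\infty$,
\begin{align}\label{gap}
\frac{I_N(\nu)}{I(\mu_N^{\ast})}=1-\frac{d^2(\kappa-9/2)^2}{12N}+o\Big(\frac1N\Big).
\end{align}
In particular, Gaussian signalling loses the fraction $(3d^2/16+o(1))/N$, and so is strictly suboptimal for all large $N$.
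\end{theorem}

\begin{IEEEproof}
For a fixed shape, the mutual information and the total variation are continuous in the power. Both are non-decreasing, because scaling the output down and adding fresh noise simulates a lower power. By Lemma~\ref{lem:llt}, the total variation at power $\delta\sqrt{2/N}$ tends to $2\Phi(\delta/2)-1$. Hence the largest feasible power $P'$ satisfies $P'/P\to1$, and the corresponding input $\mu'$ has total variation exactly $\epsilon$.

Let $V(s)$ be the total variation for the i.i.d.\ input $\mu_s=(1-s)\mu^{\ast}+s\mu'$, and let $P_s$ be its power. Then $V(0)=V(1)=\epsilon$. The set on which the likelihood ratio equals one is null, so differentiation under the integral gives
\begin{align}\label{Vprime}
V'(s)=N\int g_{N,s}(\sqrt{P_s}\,x)\dd(\mu'-\mu^{\ast}).
\end{align}
Here $g_{N,s}$ is the function $g_N$ for the input $\mu_s$ and its own likelihood ratio test with threshold zero. The shapes of the $\mu_s$ lie in a common $\mathcal S_{B'}$ and converge to $\nu_s=(1-s)\nu_\infty+s\nu$. By Proposition~\ref{prop:K}(a), $\nu_\infty$ has fourth moment $m_4=9/2$. So \eqref{target} and \eqref{Psipsi} give
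\begin{align}
\Psi(\Lambda_{\nu_s,0}(v))=\Psi(0)+\Psi'(0)\Big[\frac{v^2}2+s\Big(\kappa-\frac92\Big)\frac{v^4}{24}\Big]+O(v^6).
\end{align}
Apply Corollary~\ref{cor:g} along arbitrary convergent sequences of $s$. It shows that the Taylor coefficients of $g_{N,s}$ up to order four converge to these, uniformly in $s$, and that the remainder is at most $v^6$ times a fixed polynomial. The remainder thus contributes $O(P^6)$ to the integral in \eqref{Vprime}. Since $\int x^4\dd(\mu'-\mu^{\ast})=(\kappa-\frac92+o(1))P^2$, we obtain, uniformly in $s$,
\begin{align}
\frac{V'(s)}{N\Psi'(0)}=(1+o(1))\frac{P(P'-P)}2+\frac{s(\kappa-9/2)^2}{24}P^4+o(P^4).
\end{align}
Integrating over $[0,1]$ gives $P-P'=(\kappa-9/2)^2P^3/24+o(P^3)$. Now \eqref{Iexp} and $P^2=(2d^2+o(1))/N$ give \eqref{gap}.
\end{IEEEproof}

For comparison, consider the sufficient condition $\KL(p_1\|p_0)\leq2\epsilon^2$ on the $N$ samples. The optimal input is then Gaussian \cite[Theorem~1]{yan}, with power $(2\epsilon+o(1))\sqrt{2/N}$. By \eqref{Iexp}, the ratio of its mutual information to $I(\mu_N^{\ast})$ tends to $2\epsilon/d<\sqrt{2/\pi}$, in agreement with the first-order results of \cite{wang,wangbloch}. Theorems~\ref{thm:average} and \ref{thm:gap} show where this gap comes from. Correcting the power of the Gaussian input recovers all but a fraction $(3d^2/16+o(1))/N$ of the optimum, and recovering the rest requires a different shape.

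\section{Numerical Results}\label{sec:numerical}

Table~\ref{tab} evaluates the closed forms \eqref{four} and \eqref{gap} for three values of $\epsilon$. In each case, the limiting constellation is nearly binary antipodal, with two rare outer points that raise the fourth moment to $9/2$. As $\epsilon$ decreases, the outer points move outwards and become rarer. As an example for \eqref{NP}, take $\alpha_0=0.01$ and any $\beta_0$ with $0.83\leq\beta_0<0.99$. Proposition~\ref{prop:K}(c) then shows that the peak-limited optimum is exactly binary antipodal for large $N$.

\begin{table}[ht]
\caption{Limiting unit-power constellation and performance of Gaussian signalling under $\xi^{\ast}\geq1-\epsilon$}
\label{tab}
\centering
\begin{tabular}{c||c|c|c|c|c}\hline
$\epsilon$&Inner points&Outer points&Total outer probability&Gaussian loss $3d^2/(16N)$&KL rate ratio $2\epsilon/d$\\ \hline\hline
$0.10$&$\pm0.9771$&$\pm8.86$&$5.8\times10^{-4}$&$1.2\times10^{-2}/N$&$0.796$\\
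$0.05$&$\pm0.9938$&$\pm16.82$&$4.4\times10^{-5}$&$2.9\times10^{-3}/N$&$0.797$\\
$0.01$&$\pm0.9997$&$\pm82.65$&$7.5\times10^{-8}$&$1.2\times10^{-4}/N$&$0.798$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For regular detection error constraints and large $N$, we proved that the optimal peak-limited i.i.d.\ covert signalling over AWGN channels is a unique finite constellation. It has four points under $\xi^{\ast}\geq1-\epsilon$ with $\epsilon\leq0.145$. It achieves the peak-limited covert capacity against a warden who selects $N$ samples, and it is within $e^{-c_0\sqrt N}$ of optimal under an average power constraint. Under $\xi^{\ast}\geq1-\epsilon$, its relative advantage over Gaussian signalling is only of order $1/N$, so these results also certify that Gaussian signalling at the correct power is close to optimal.

Our proof does not give an explicit value of $N_0$, and it does not cover constraints with $H_K=0$. We have not identified the exact optimizer under an average power constraint. The coding theorem concerns codewords much longer than $N$, and makes no claim about finite-length codes that the warden observes in full.

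\end{document}
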